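# Multi-Parameter Prominence: Counting Topological Features from Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological clustering keeps the modes of a function that have large prominence. With several functions there is no barcode from which to read prominences, and current methods work on one-parameter slices instead. **We show that slices control the number of features of the whole module, and we quantify the loss.**

Let $M$ be a finitely presented $p$-parameter persistence module on a grid of size $n$, and let $k$ be its largest number of bars along a monotone path. Any filtration of $M$ by interval modules (with order-convex, possibly disconnected supports) has at least $k$ factors. We prove that $k$ factors suffice for $p=2$, and that $O_p(k^2(\log\log n)^{p-2})$ suffice for $p\ge3$. Over infinite fields, $O_p(k\log^{p-2}n)$ suffice as well. A doubly logarithmic loss is unavoidable: for $p\ge4$, some modules with $k\le 2$ need $\Omega(\log\log n)$ factors.

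This yields a stable sequence of prominences, computable in polynomial time for fixed $p$. For $p=2$, the $(k+1)$-th prominence is exactly twice the interleaving distance to the modules built from $k$ intervals. For connected components of a graph of size $m$ carrying two functions, the features above a threshold are counted in time $O(m\log m)$.

## 1 Introduction

The clustering algorithm ToMATo [6] rests on a simple fact. A function has a decreasing sequence of prominences, this sequence is stable, and a gap in it tells how many clusters to keep. The $(k+1)$-th prominence also has an exact meaning: it is twice the distance from the persistence module to the modules with at most $k$ bars.

Andrianirina and Carrière [1] recently extended topological clustering to several functions. Their method, ToMAToMP, runs ToMATo on diagonal slices and joins the resulting bars into intervals with the MMA algorithm [12].

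**Limitations of slicing.** This approach has no notion of prominence for the multi-parameter module itself. Its guarantee therefore assumes a common prominence gap on all the slices used, and relaxing this assumption is left open in [1]. Moreover, the intervals are only known to approximate the module in the interleaving distance when it is already a direct sum of intervals [12]. Behind both points lies one question: *if every slice shows few prominent features, is the module close to one made of few intervals?*

**Contributions.** We answer this question after making two changes. Slices may bend, and intervals may be glued by extensions instead of direct sums. All modules are finitely presented.

(i) We bound the number of intervals needed to build a module in terms of its slices (Theorem 1). The bound is exact for two parameters. For a fixed number of parameters and of bars, the loss is a power of $\log\log n$.

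(ii) We show that a loss of order $\log\log n$ does occur from four parameters on (Theorem 3).

(iii) We define stable multi-parameter prominences and relate them to the distance to modules with few intervals (Theorem 2). For two parameters, they give the exact stabilization of the count of Brüstle, Oudot, Scoccola and Thomas [4] (Corollary 1).

(iv) We compute prominences efficiently (Proposition 1). A single gap in them gives a robust number of modes with robust cores (Corollary 2), and a common gap on all diagonal lines implies such a gap (Proposition 2).

**Related work.** The closest work is [4]. It defines a count of two-parameter modules and proves that it is at least the number of bars on any monotone path. Its Section 1.4.3 asks how this count behaves under perturbations, and what the persistence of the counted features should be. We answer this for the count, but not for the shape of the end-curves.

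Stabilizing an invariant by minimizing it over a ball follows Gäfvert and Chachólski [8], who show that this is NP-hard for the number of generators. Subquotients are used to study interleavings in [3]. Subadditive invariants are studied in [9], and Theorem 2(iv) extends a one-parameter inequality of [5]. Curved slices are used for clustering in [14].

Our two-parameter equality has an analogue in matrix completion. Woerdeman [18] proved that the minimal rank of a banded partial matrix is attained on a triangular subpattern, a case of a conjecture from [7]. Such equalities fail on cyclic patterns [10], and in general triangular ranks give no bound at all [15]. The square-root recursion in our main upper bound is borrowed from van Emde Boas [17].

**Plan.** Section 2 fixes notation. Section 3 gives the algorithm and the guarantees, Section 4 the limiting examples, and Section 5 some open questions. Proofs are in the appendices.

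## 2 Background

**Modules.** Fix a field $K$. A *module* over a poset is a functor to finite-dimensional $K$-vector spaces. We order $\mathbb R^p$ coordinatewise and write $a+\tau$ for $a+(\tau,\dots,\tau)$. We use sublevel sets, so the convention of [1] is recovered by negating the functions. Logarithms are in base 2.

Modules over $\mathbb R^p$ are assumed finitely presented. Such a module is determined by its restriction to a finite *grid* $Q=Q_1\times\dots\times Q_p$, where $Q_i$ holds the $i$-th coordinates of the generators and relations together with one smaller value. The grid has *size* $n\ge2$ if $|Q_i|\le n$ for all $i$.

**Intervals.** An *interval* is an order-convex subset $I$. Its *interval module* is $K$ on $I$ and zero elsewhere, with identity maps inside $I$. As in [9], we do not require $I$ to be connected. This is natural for stable counts, since thin bridges can connect the components.

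**Interleavings.** Let $M(\varepsilon)_a=M_{a+\varepsilon}$. An *$\varepsilon$-interleaving* is a pair of morphisms $M\to N(\varepsilon)$ and $N\to M(\varepsilon)$ whose two composites are the structure maps. The distance $d_I$ is the infimum of such $\varepsilon$. For the sublevel homology of two functions $f$ and $g$, it is at most $\|f-g\|_\infty$.

**Two counts.** We compare the following quantities.

**Definition 1.** The *slice count* $\operatorname{bars}(M)$ is the largest number of bars in the restriction of $M$ to a finite chain $a_1<\dots<a_s$. The *interval length* $\operatorname{len}(M)$ is the least $k$ for which there are submodules $0=M_0\subseteq\dots\subseteq M_k=M$ with every $M_j/M_{j-1}$ an interval module.

For $p=1$, both equal the number of bars. A direct sum of $k$ intervals, such as an MMA decomposition, has interval length at most $k$. The slice count depends only on the ranks of the structure maps, whereas the interval length involves the whole module.

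## 3 Multi-Parameter Prominence: Algorithm and Guarantees

### 3.1 The algorithm

**Definition 2.** For $\tau\ge0$, the *smoothing* of $M$ is $M^\tau_a=\operatorname{im}(M_a\to M_{a+\tau})$. We set
$$N_\tau(M)=\operatorname{bars}(M^\tau),\qquad \operatorname{prom}_k(M)=\inf\{\tau\ge0: N_\tau(M)<k\}\in[0,\infty].$$

For $p=1$, smoothing shortens every bar by $\tau$, so $\operatorname{prom}_k$ is the length of the $k$-th longest bar. In general, $N_\tau$ is the value of a longest path problem. Write $\operatorname{rk}(a,a')$ for the rank of $M_a\to M_{a'}$.

> **Algorithm 1.** *Data:* $M$ and $\tau$. *Result:* $N_\tau(M)$.
>
> 1. Take a grid for $M^\tau$, and set $h=0$ at its least point.
> 2. For each other point $a$, in increasing order, set
> $$h(a)=\max_{c}\big[h(c)+\operatorname{rk}(a,a+\tau)-\operatorname{rk}(c,a+\tau)\big],$$
> where $c$ ranges over the immediate predecessors of $a$.
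> 3. Return the value of $h$ at the greatest point.

**Proposition 1.** Let $M$ be given by $m$ generators and relations.

(i) One has $N_\tau(M)=\#\{k:\operatorname{prom}_k(M)>\tau\}$. For fixed $p$, all prominences are computable in polynomially many operations.

(ii) For $p=2$, $N_\tau(M)$ is computable in $O(m^3)$ operations. If $M$ is $H_0$ of a bifiltered graph with $m$ vertices and edges, $O(m\log m)$ suffice. Each prominence takes $O(\log m)$ such evaluations.

### 3.2 Theoretical guarantees

We now state our main result.

**Theorem 1 (Slices count intervals).** Let $M$ be a finitely presented $p$-parameter module on a grid of size $n$, and let $k=\operatorname{bars}(M)$. Then $\operatorname{len}(M)\ge k$. Conversely:

(i) if $p\le2$, then $\operatorname{len}(M)=k$;

(ii) if $p\ge3$, then $\operatorname{len}(M)\le k^2\,(2\lceil\log\log n\rceil+2)^{p-2}$;

(iii) if $p\ge3$ and $K$ is infinite, then $\operatorname{len}(M)\le k\,(2\lceil\log(n+1)\rceil)^{p-2}$.

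No gap, genericity or decomposability is assumed, and the homological degree is arbitrary. Applied to smoothings, the theorem gives prominences their meaning. Put
$$\operatorname{dist}_k(M)=\inf\{d_I(M,N):\operatorname{len}(N)\le k\}.$$

**Theorem 2 (Robustness and optimality of prominences).** Let all modules be finitely presented, with $p$ parameters.

(i) One has $\operatorname{prom}_k(M)\le\operatorname{prom}_k(N)+2\,d_I(M,N)$.

(ii) If $p\le2$, then $\operatorname{dist}_k(M)=\frac12\operatorname{prom}_{k+1}(M)$. When finite, this distance is attained by a shifted smoothing of $M$.

(iii) If $p\ge3$ and $M$ has a grid of size $n$, then
$$\operatorname{dist}_{k'}(M)\le\tfrac12\operatorname{prom}_{k+1}(M)\le\operatorname{dist}_k(M),$$
where $k'$ is the bound of Theorem 1(ii) for $k$ and $2n$. If $K$ is infinite, the bound of Theorem 1(iii) may be used instead.

(iv) If $U\to V\to W$ is exact, then $N_{\sigma+\tau}(V)\le N_\sigma(U)+N_\tau(W)$.

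In particular, for two parameters, the distance to the modules built from $k$ intervals is determined by the rank invariant and can be computed in polynomial time.

For a two-parameter module on a grid, the count $\mathcal N^2$ of [4] is the sum of the dimensions at the grid points, minus the ranks along the edges, plus the ranks along the cell diagonals. Refining the grid does not change it. It equals the number of birth-curves and satisfies $\mathcal N^2\ge\operatorname{bars}$ [4, Theorems A and B].

**Corollary 1.** For $p=2$ and every $\varepsilon>0$,
$$\min\{\mathcal N^2(N): d_I(M,N)<\varepsilon\}=\#\{k:\operatorname{prom}_k(M)\ge2\varepsilon\}.$$

### 3.3 Applications to ToMATo

Let $G$ be a finite graph and let $f:V(G)\to\mathbb R^p$. Let $G_a$ be the subgraph induced by $\{f\le a\}$. We write $N_\tau(f)$ and $\operatorname{prom}_k(f)$ for the invariants of $a\mapsto H_0(G_a)$.

**Modes and cores.** Given vertices $x_1,\dots,x_N$, let $a_t$ be the coordinatewise maximum of $f(x_1),\dots,f(x_t)$. The *core* $C^f_t(\tau)$ is the component of $x_t$ in $G_{a_t+\tau}$. The sequence is *$\tau$-separated* if no core $C_t^f(\tau)$ contains an earlier vertex $x_s$, $s<t$. Its cores are then pairwise disjoint.

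**Corollary 2.** For every $p$, the following hold.

(i) $N_\tau(f)$ is the largest length of a $\tau$-separated sequence. For $p=2$, a longest one is found in time $O(m\log m)$.

(ii) Suppose that $\operatorname{prom}_{N+1}(f)\le d_1<d_2<\operatorname{prom}_N(f)$, that $\|f-g\|_\infty\le\varepsilon$, and that $d_1+2\varepsilon\le\tau\le d_2-2\varepsilon$. Then $N_\tau(g)=N$. Every longest $d_2$-separated sequence for $f$ is a longest $\tau$-separated sequence for $g$, and
$$C^f_t(\tau-2\varepsilon)\subseteq C^g_t(\tau)\subseteq C^f_t(\tau+2\varepsilon).$$

(iii) If $f$ and $g$ differ arbitrarily at $r$ vertices, then $|N_\tau(f)-N_\tau(g)|\le(\kappa+1)r$. Here $\kappa$ is the largest number of pairwise non-adjacent neighbors of a vertex.

Longest sequences need not be unique, and the cores need not cover the data.

**Gaps on slices.** The gap in (ii) is weaker than Assumption (A1) of [1] imposed on all diagonal lines.

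**Proposition 2.** Let $0\le d_1<d_2$. Suppose that on every diagonal line, each bar of $M$ has length less than $d_1$ or more than $d_2$. Then all these lines have the same number $N$ of long bars, and $N_\tau(M)=N$ for $d_1\le\tau\le d_2$.

## 4 Examples

**A gap that diagonal lines miss.** Take the direct sum of the interval modules on $[0,\infty)^2$ and $[1,2)^2$. Its prominences are $\infty,1,0,\dots$ However, its diagonal bars take every length in $(0,1]$. Hence no common gap on the slices separates the second feature from noise.

**Slices must bend.** Place $k$ tiny squares along a strictly convex increasing curve. The direct sum of their interval modules has slice count $k$, while every straight line meets at most two squares.

**Equality fails for three parameters.** Put $K$ on the six middle vertices of $\{0,1\}^3$ and zero on the other two. Let one of the six arrows be multiplication by $\lambda\notin\{0,1\}$, and let the others be identities. Then $\operatorname{bars}=1$ and $\operatorname{len}=2$.

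**The double logarithm is necessary.** Such twisted cycles can be nested inside one another.

**Theorem 3.** Let $p\ge4$, $n\ge4$ and $K\ne\mathbb F_2$. There is a $p$-parameter module $M$ on an integer grid of size $n$, with the rank invariant of a single interval module, such that
$$\operatorname{len}(N)\ge\tfrac18\log\log n\quad\text{whenever }d_I(M,N)<\tfrac12 .$$
Over $\mathbb F_2$, the same bound holds for a module with $\operatorname{bars}(M)=2$.

Thus, for fixed $p\ge4$ and a fixed bound $k\ge2$ on the slice count, the worst-case interval length is $(\log\log n)^{\Theta(1)}$.

## 5 Conclusion

Monotone slices determine the interval length of a two-parameter module, and bound it with a small, unavoidable loss for more parameters. This gives multi-parameter persistence a stable and computable sequence of prominences. Three questions remain open.

- For $p=3$, is the interval length bounded by a function of the slice count alone?
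- For $p\ge4$, the exponent of $\log\log n$ lies between $1$ and $p-2$. What is it?
- Can the factor $k^2$ in Theorem 1(ii) be replaced by $k$?

## Appendix A. Details on the two counts

Call a sequence $(a_t,m_t)_{t\le N}$ *triangular* if $a_1\le\dots\le a_N$, $m_t\in M_{a_t}$, and no $m_t$ lies in the span of the images of $m_1,\dots,m_{t-1}$. For a convex set $S$, let $M|_S$ be the restriction extended by zero. It is a subquotient of $M$.

**Lemma 1.**

(a) The slice count is the largest length of a triangular sequence, and $\operatorname{bars}\le\operatorname{len}$.

(b) Neither count increases under subquotients or under pullbacks along monotone maps. Both are subadditive in short exact sequences.

(c) For a direct sum of modules with pairwise incomparable supports, $\operatorname{len}$ is the maximum over the summands.

*Proof.* Subquotients and pullbacks of interval modules are interval modules. This gives (b) for $\operatorname{len}$. A union of pairwise incomparable intervals is an interval, so filtrations can be summed term by term. This gives (c).

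Let $\operatorname{tri}(M)$ be the largest length of a triangular sequence. Such a sequence in a submodule, quotient or pullback of $M$ gives one in $M$.

Now take a triangular sequence in an extension $0\to U\to V\to W\to0$. The terms whose image in $W$ is outside the span of the earlier images form a triangular sequence in $W$. Every other term can be moved into $U$ by subtracting a combination of earlier terms. The modified terms form a triangular sequence in $U$. So $\operatorname{tri}$ is subadditive. It is at most 1 on interval modules, hence $\operatorname{tri}\le\operatorname{len}$.

On a chain, the generators of the bars, sorted by birth, are triangular, and $\operatorname{len}$ is at most the number of bars. Hence $\operatorname{tri}=\operatorname{bars}$. ∎

A module over $\mathbb R^p$ and its restriction to a grid are pullbacks of each other. We may therefore compute both counts on the grid.

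A *potential* for a module $M$ on a grid is an integer function $h\ge\dim M$ such that
$$h(a')-h(a)\ge\dim\operatorname{coker}(M_a\to M_{a'})\qquad(a\le a').$$
Put $h^-=h-\dim M$. The inequality reads $h^-(a')\ge h(a)-\operatorname{rk}(a,a')$, so both $h$ and $h^-$ are monotone.

The function $h(a)=\operatorname{bars}(M|_{\{c\le a\}})$ is a potential, because a triangular sequence can be extended by lifts of a basis of the cokernel. We call it the *canonical potential*. Its maximum is $\operatorname{bars}(M)$.

**Lemma 2.** Let $h$ be a potential for $M$ on a two-dimensional grid. There is a module $A$ with injective structure maps and $\dim A_a=h(a)$, together with an epimorphism $A\to M$.

*Proof.* We build $A$ along a linear extension of the grid. At $a$, put $A_a=M_a\oplus E$ with $\dim E=h^-(a)$, and map it to $M_a$ by projection. For $c<a$, let $\mu_c:A_c\to M_c\to M_a$ have kernel $Z_c$. Then
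$$\dim Z_c=h(c)-\operatorname{rk}(c,a)\le\dim E .$$

Suppose that $a$ has two immediate predecessors $c,c'$, with meet $e$. Choose a linear map $\psi_e:A_e\to E$ that is injective on $Z_e$. Since $Z_c\cap A_e=Z_e$ and $\dim Z_c\le\dim E$, it extends to a map $\psi_c:A_c\to E$ that is injective on $Z_c$. Choose $\psi_{c'}$ in the same way.

The maps $(\mu_c,\psi_c)$ and $(\mu_{c'},\psi_{c'})$ into $A_a$ are injective and agree on $A_e$. They are also compatible with the projections to $M$. With only one predecessor $c$, any $\psi_c$ that is injective on $Z_c$ will do. ∎

## Appendix B. Proofs of Sections 3 and 4

### Proof of Theorem 1

The lower bound is Lemma 1(a). Let $h$ be the canonical potential, with maximum $k$.

**Part (i).** The module $A$ of Lemma 2 embeds in the constant module $K^k$, through its value at the greatest grid point. So $M$ is a subquotient of $K^k$, and $\operatorname{len}(M)\le k$.

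**Part (ii).** Call a module *locally constant* if its support is convex and all maps within the support are isomorphisms. Its *rank* is its largest dimension.

*Step 1: reduction to locally constant modules.* Filter $M$ by its restrictions to the upsets $\{h+h^-\ge j\}$. The factors are its restrictions to the level sets $\{h+h^-=j\}$, for $1\le j\le2k-1$.

Two comparable points of a level set have the same $h$ and the same $h^-$. The map between them is thus onto, between spaces of equal dimension. So the $j$-th factor is locally constant, of rank at most $\min(j,2k-j)$. These bounds sum to $k^2$.

Let $T_p$ be the least constant such that $\operatorname{len}(L)\le T_p\operatorname{rank}(L)$ for all locally constant $L$ on $p$-dimensional grids of size $n$. Such a module has $\operatorname{bars}(L)\le\operatorname{rank}(L)$, so $T_2\le1$ by (i). It remains to prove that
$$T_p\le(2\lceil\log\log n\rceil+2)\,T_{p-1}.$$

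*Step 2: square-root recursion.* Let $R_d$ be the analogous constant when the last axis has at most $2^{2^d}$ values and the others at most $n$. Filtering by the last coordinate gives $R_0\le2T_{p-1}$. We claim that $R_d\le R_{d-1}+2T_{p-1}$ for $d\geq1$. Taking $d=\lceil\log\log n\rceil$ then finishes the proof.

Let $q=2^{2^{d-1}}$. Cut the last axis into at most $q$ *slabs*, each of at most $q$ consecutive values. Let $a^-$ and $a^+$ be obtained from $a$ by moving its last coordinate to the bottom and to the top of its slab. Both maps are monotone.

Let $L$ be locally constant with support $S$. For $a\le c$ in $S$, convexity gives three implications:

1. if $a^-\in S$, then $c^-\in S$;
2. if $c^+\in S$, then $a^+\in S$;
3. if $a$ and $c$ lie in different slabs, then $a^+\in S$ and $c^-\in S$.

Partition $S$ into the convex sets $S_+$, $S_-$, $S_{\rm both}$ and $S_{\rm none}$, according to whether only $a^+$, only $a^-$, both, or neither lies in $S$. By 1 and 2, $S_-$ is an upset of $S$, $S_+$ is a downset, and $S_{\rm both}$ is incomparable with $S_{\rm none}$. Hence $L$ has a filtration with the three factors
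$$L|_{S_-},\qquad L|_{S_{\rm both}}\oplus L|_{S_{\rm none}},\qquad L|_{S_+}.$$

By 3, the parts of $S_+$ in different slabs are incomparable. The same holds for $S_-$ and for $S_{\rm none}$. We now bound the length of each piece per unit of rank, using Lemma 1(b) and (c).

- Within one slab, the isomorphisms $L_a\to L_{a^+}$ identify $L|_{S_+}$ with a restriction of a module pulled back from the top hyperplane. It costs at most $T_{p-1}$. The case of $S_-$ is symmetric.
- The same isomorphisms identify $L|_{S_{\rm both}}$ with a restriction of a module pulled back from the subgrid of slab tops. That subgrid has at most $q$ values on its last axis, so the cost is at most $R_{d-1}$.
- Each part of $L|_{S_{\rm none}}$ lives in a single slab, so it also costs at most $R_{d-1}$.

The two summands of the middle factor have incomparable supports. That factor therefore costs $R_{d-1}$ only once, which proves the claim.

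**Part (iii).** Call a module *discrete in direction $i$* if its map from $a$ to $c$ vanishes whenever $a_i<c_i$.

*Step 1: modules discrete in directions $3,\dots,p$.* Let $D$ be such a module, with canonical potential $h\le k$. We show that $\operatorname{len}(D)\le k$.

The module $D$ is the direct sum of its restrictions to the planes on which coordinates $3,\dots,p$ are fixed. On each plane, Lemma 2 with the restriction of $h$ writes $D=A/B$, where $B\subseteq A\subseteq K^k$, $\dim A=h$ and $\dim B=h^-$.

Since $K$ is infinite, there is a complete flag $K^k=F_1\supset\dots\supset F_{k+1}=0$ in general position with respect to all $A_a$ and $B_a$. The image of $A\cap F_j$ in $D$ has dimension $(h-j+1)_+-(h^--j+1)_+$. The $j$-th factor of this filtration is a subquotient of the constant module $F_j/F_{j+1}$. Hence it is the interval module on the part of
$$I_j=\{a: h^-(a)<j\le h(a)\}$$
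that lies in the plane.

If $a\le c$ lie in different planes, then $h^-(c)\ge h(a)$, so they cannot both belong to $I_j$. The $j$-th factors of all planes therefore sum to the interval module on $I_j$. This gives $\operatorname{len}(D)\le k$.

*Step 2: making one more direction discrete.* Fix a direction $i$. Let $N$ be a module and consider disjoint slabs of $Q_i$, each with fewer than $2^d$ values. Assume that $N$ vanishes outside the slabs and that its maps between different slabs vanish.

Let $Q'$ be the subgrid given by the medians of the slabs. Let $\rho:Q\to Q'$ be a monotone map that changes only coordinate $i$ and sends each slab to its median. The restriction $D$ of $N$ to $Q'$ is discrete in direction $i$, and in every direction in which $N$ was discrete.

Define submodules $N'\subseteq N''\subseteq N$ slab by slab:

- at or above the median, $N'_a=\operatorname{im}(N_{\rho a}\to N_a)$ and $N''_a=N_a$;
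- below the median, $N'_a=0$ and $N''_a=\ker(N_a\to N_{\rho a})$.

The module $\rho^*D$ splits as a direct sum over the medians, and half-slabs are convex. The module $N'$ is a quotient of the part of $\rho^*D$ on the upper half-slabs. The module $N/N''$ embeds in the part on the lower half-slabs. So both have length at most $\operatorname{len}(D)$.

The factor $N''/N'$ vanishes at the medians. It therefore satisfies our assumption for the two sides of each median, with $d-1$ in place of $d$.

Start with $N=M$, a single slab, and $d=\lceil\log(n+1)\rceil$. Iterating gives $\operatorname{len}(M)\le2d\max\operatorname{len}(D)$. Each $D$ that occurs is a restriction of a subquotient of $M$, so it has slice count at most $k$. Repeat this for $i=3,\dots,p$, and conclude by Step 1. ∎

### Proof of Proposition 1

**(i)** The number of bars on a chain is the dimension at its first point plus the dimensions of the successive cokernels. Refining a chain does not lower this number. So Algorithm 1 is correct, and it is polynomial for fixed $p$.

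The function $N_\tau$ is non-increasing, since $M^{\tau'}$ is a quotient of $M^\tau$ for $\tau'\ge\tau$. In a triangular sequence of $M^\tau$, each $a_t$ can be lowered to the join of the generator grades below it. Indeed, the corresponding structure map is onto, so $m_t$ can be lifted.

Thus $N_\tau$ depends only on the comparisons $r\le g+\tau$, where $r$ and $g$ are corresponding coordinates of a relation and a generator. It is therefore right-continuous, and each prominence is $0$, $\infty$, or one of the differences $r-g$. This proves (i).

**(ii)** Let $e_1,\dots,e_N$ be the generators, with grades $(x_i,y_i)$, sorted by $x_i$. Let $t_i\in[y_i,\infty]$ be the least $y\ge y_i$ such that $e_i$ is in the span of

- the relations of grade at most $(x_i,y)+\tau$, and
- the generators $e_j$ with $j<i$ and $y_j\le y$.

Define $s_i\in[x_i,\infty]$ symmetrically, with the two coordinates exchanged.

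Consider a horizontal step of a grid path that arrives at $(x,y)$. The cokernel of $M^\tau$ along this step has as a basis the $e_i$ with $x_i=x$ and $y_i\le y<t_i$. Vertical steps are symmetric.

Describe a maximal path by the non-decreasing height $\eta(x)$ at which it reaches abscissa $x$. Summing over its steps, its number of bars is
$$N-\#\{i:\eta(x_i)\ge t_i\}-\#\{i:s_i<\infty,\ \eta(s_i)<y_i\}.\tag{1}$$

*Computing the $t_i$.* Lower all relation grades by $\tau$. Insert the relations and generators by increasing first coordinate, with relations first in case of ties. Maintain a basis of their span that has minimum weight for the second coordinate. When $e_i$ arrives, $t_i$ is the maximum of $y_i$ and the weights in its expansion. It is $\infty$ if $e_i$ is outside the span.

Each insertion is one exchange and costs $O(m^2)$ operations. For $H_0$, view $e_i$ as an edge to an extra vertex. The basis is then a minimum spanning forest, and dynamic trees [16] give $O(\log m)$ time per insertion, as in [13]. The $s_i$ are computed in the same way.

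*Maximizing (1).* Sweep the abscissas. Let $D(y)$ be the least penalty incurred so far by a path of height at most $y$. This function is non-increasing, and we store the multiset of points at which it drops by one.

At each abscissa, first process the penalties $[\eta<y_i]$, each of which inserts $y_i$. Then process the penalties $[\eta\ge t_i]$. Each of these deletes the least stored point $z\ge t_i$ and raises the optimum by one, if such a point exists.

To recover an optimal path, go backwards. At a penalty $[\eta\ge t_i]$, move any height in $[t_i,z)$ to just below $t_i$, with $z=\infty$ if nothing was deleted. The sweep takes $O(m\log m)$ time.

Finally, a prominence is found by binary search among the differences $r-g$. Selecting a difference of given rank takes $O(m\log m)$ time [11]. ∎

### Proof of Theorem 2

Suppose that $M$ and $N$ are $\varepsilon$-interleaved. The structure map $M\to M(\tau+2\varepsilon)$ factors through $N(\varepsilon)\to N(\varepsilon+\tau)$. So $M^{\tau+2\varepsilon}$ is a subquotient of a shift of $N^\tau$, and
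$$N_{\tau+2\varepsilon}(M)\le N_\tau(N).$$
This proves (i). Taking $\tau=0$ gives $N_{2\varepsilon}(M)\le\operatorname{len}(N)$, and hence $\frac12\operatorname{prom}_{k+1}\le\operatorname{dist}_k$.

Conversely, let $\tau=\operatorname{prom}_{k+1}(M)$ be finite. The module $M^\tau(-\tau/2)$ is $\tau/2$-interleaved with $M$ through the structure maps. It has a grid of size $2n$, and its slice count is at most $k$ by Proposition 1(i). Theorem 1 now gives (ii) and (iii).

For (iv), let $V'$ be the kernel of $V\to W\to W(\tau)$. Then $V/V'$ embeds in $W^\tau$. By exactness, the image of $V'$ in $V(\tau)$ lies in the image of $U(\tau)$. So the image of $V'$ in $V^{\sigma+\tau}$ is a subquotient of $U^\sigma(\tau)$. The quotient of $V^{\sigma+\tau}$ by that image is a quotient of $V/V'$. We conclude by Lemma 1(b). ∎

### Proof of Corollary 1

Let $k$ be the right-hand side. If $d_I(M,N)<\varepsilon$, then for some $\tau<2\varepsilon$ we have
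$$k\le N_\tau(M)\le\operatorname{bars}(N)\le\mathcal N^2(N).$$

Conversely, choose $\tau<2\varepsilon$ with $N_\tau(M)=k$. By Lemma 2, $M^\tau(-\tau/2)=A/B$ with $B\subseteq A\subseteq K^k$. Fix $0<\delta<\varepsilon-\tau/2$, and put $B'_a=B_{a-\delta}$ and $N=A/B'$. This module is $\delta$-interleaved with $A/B$, so $d_I(M,N)<\varepsilon$.

Take a grid for $A$ and $B'$ of mesh at most $\delta$. For $u\le v$ in a common cell we have $B'_v\subseteq A_u$. So the map $N_u\to N_v$ has rank $\dim A_u-\dim B'_v$.

Substitute this into the alternating sum defining $\mathcal N^2(N)$. The term $\dim A_u$ cancels unless $u$ is the greatest grid point, and $\dim B'_v$ cancels unless $v$ is the least. Hence $\mathcal N^2(N)\le k$. ∎

### Proof of Corollary 2

**(i)** The space $M^\tau_a$ has as a basis the components of $G_{a+\tau}$ that meet $G_a$. So the classes of a $\tau$-separated sequence are triangular in $M^\tau$.

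Conversely, take a chain $c_1<c_2<\dots$ At step $i$, choose one vertex of $G_{c_i}$ in each component of $G_{c_i+\tau}$ that meets $G_{c_i}$ but not $G_{c_{i-1}}$ (with $G_{c_0}$ empty). These vertices form a $\tau$-separated sequence with one term per bar. For $p=2$, the generators counted in (1), in the order in which the path meets them, form such a sequence.

**(ii)** The points $a_t$ for $f$ and for $g$ differ by at most $\varepsilon$ in each coordinate. This gives the inclusions of cores. Since $\tau+2\varepsilon\le d_2$, the sequence stays $\tau$-separated for $g$. It is longest because $N_\tau(g)\le N_{\tau-2\varepsilon}(f)\le N$.

**(iii)** It suffices to change one vertex $v$. Let $U$ be $H_0$ of the filtered graph $G-v$. The cokernel of $U\to H_0(f)$ is generated by $v$, so it has slice count at most 1.

The kernel of $U\to H_0(g)$ lies in the image of $H_0$ of the subgraph induced by the neighbors of $v$. Separated sequences are independent sets, so this kernel has slice count at most $\kappa$. Applying Theorem 2(iv) twice gives
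$$N_\tau(f)\le N_\tau(U)+1\le N_\tau(g)+\kappa+1.$$
Exchanging $f$ and $g$ finishes the proof. ∎

### Proof of Proposition 2

Let $\tau=d_1$ and $\delta=d_2-d_1$. For $a\in\mathbb R^p$, let $S^a$ be the one-parameter module $t\mapsto M^\tau_{a+t}$. Its bars are the long bars of $M$ on that line, shortened by $\tau$, so they are all longer than $\delta$. Let $N(a)$ be their number, and let $h(a)$ be the number born at some $t\le0$.

For $a\le c\le a+\delta$, let $J$ be the image of $S^a\to S^c$. It contains the image of $S^c(-\delta)\to S^c$, which has $N(c)$ bars. So $J$ has exactly $N(c)$ bars, and $N(a)\ge N(c)$. The same argument for $c\le a+\delta$ gives $N(c)\ge N(a+\delta)=N(a)$. Thus $N(a)$ is a constant $N$.

An epimorphism matches bars with equal births, and a monomorphism matches bars with equal deaths [2]. As all three modules have $N$ bars, $J$ has the births of $S^a$ and the deaths of $S^c$. Therefore
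$$\dim\operatorname{coker}(M^\tau_a\to M^\tau_c)=h(c)-h(a).$$

Summing along a chain refined into small steps gives $N_{d_1}(M)\le N$. Any single diagonal line gives $N_{d_2}(M)\ge N$. ∎

### Proof of Theorem 3

First fix $\lambda\in K\setminus\{0,1\}$. We identify a simplicial complex with its poset of nonempty faces.

Suppose that scalars $\omega(x,y)\ne0$ are given for vertices in a common face, with $\omega(x,y)\omega(y,z)=\omega(x,z)$ on each face. They define a locally constant module of rank one,
$$L_F=K^F/\langle e_x-\omega(x,y)e_y: x,y\in F\rangle .$$

We construct complexes $\Sigma_t$ with such modules $L_t$. The vertices of $\Sigma_t$ are $m_t$ points of the plane with distinct coordinates. Every maximal face is the set of vertices in some axis-parallel rectangle.

*Construction.* Let $\Sigma_0$ be a point. Suppose that $\Sigma_t$ has vertices $i=1,\dots,m$, placed at $(i,\sigma(i))$ for a permutation $\sigma$. The vertices of $\Sigma_{t+1}$ are the pairs $(u,v)\in\{1,\dots,2m\}^2$, placed at
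$$\Big(u+\frac{\sigma^{-1}(\lceil v/2\rceil)}{4m},\ v+\frac{\sigma(\lceil u/2\rceil)}{4m}\Big).$$

Each row (fixed $v$) is a flattened copy of the old point set with every point doubled: $(u,v)$ represents the old vertex $\lceil u/2\rceil$. Each column is such a copy too, with $(u,v)$ representing $\sigma^{-1}(\lceil v/2\rceil)$.

The faces of $\Sigma_{t+1}$ are the nonempty subsets of the doubled faces of $\Sigma_t$ in a row or a column. Different rows lie in disjoint horizontal strips, and different columns in disjoint vertical strips. So the maximal faces are again cut out by rectangles. A small perturbation makes the coordinates distinct, and we then replace them by their ranks. We have $m_{t+1}=4m_t^2$, so $m_t=4^{2^t-1}$.

On each column, copy $\omega$ from $\Sigma_t$. On row $v$, copy it and multiply $\omega((u,v),(u',v))$ by $\lambda^{v(u-u')}$. Within one row, this factor is removed by rescaling the generators. Hence, for every row and column, the pullback of $L_{t+1}$ along the doubling map is isomorphic to $L_t$.

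The vertices split into *cells* $\{2i-1,2i\}\times\{2j-1,2j\}$. Each cell spans a 4-cycle, and the edges of these cycles are exactly the doubled vertices. The product of $\omega$ around a cell is $\lambda^{\pm1}\ne1$.

*Lower bound.* A filtration of $L_t$ with $\ell$ interval factors gives a monotone labelling $\varphi:\Sigma_t\to\{1,\dots,\ell\}$ such that $L_t$ is an interval module on each level set. We claim that every such labelling has average at most $\ell-t/8$ on the vertices.

This is clear for $t=0$. For $\Sigma_{t+1}$, apply the claim to the pullback of $\varphi$ to each row and each column. It shows that the average of $\varphi$ on the cell edges is at most $\ell-t/8$.

The four vertices and four edges of a cell cannot all have the same label, since the product of $\omega$ around the cell is not 1. So $\varphi$ increases strictly along at least one of the eight vertex–edge incidences of each cell. The average on the vertices is therefore smaller than that on the cell edges by at least $1/8$. This proves the claim, and so $\operatorname{len}(L_t)\ge1+t/8$.

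*Realization with four parameters.* Let $m=m_t$. For $a\in\{0,\dots,m\}^4$, let $P(a)$ be the set of vertices in
$$[m+1-a_1,\,a_2]\times[m+1-a_3,\,a_4].$$
This set increases with $a$. Put $M_a=(L_t)_{P(a)}$ if $P(a)$ is a face, and $M_a=0$ otherwise. The faces form a convex family of sets, so $M$ is a locally constant module of rank one. It has the rank invariant of the interval module on its support.

The vertices in the bounding box of a face again form a face. So $L_t$ is isomorphic to the pullback of $M$ along the bounding-box map, and $\operatorname{len}(M)\ge1+t/8$.

Take the largest $t$ with $4^{2^t}\le n$. Then the grid has size at most $n$, and $1+t/8\ge\frac18\log\log n$. Extend $M$ to $\mathbb R^4$ by rounding down. For $p>4$, let $M$ be constant on the nonnegative part of the additional axes and zero elsewhere.

If $N$ is $\varepsilon$-interleaved with $M$ for some $\varepsilon<\frac12$, then $M^{2\varepsilon}$ is a subquotient of $N(\varepsilon)$. It also agrees with $M$ on the integer grid. Hence $\operatorname{len}(N)\ge\operatorname{len}(M)$.

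Finally, for $K=\mathbb F_2$, build $M$ over $\mathbb F_4$ and restrict scalars. The result has slice count 2. Extending scalars back to $\mathbb F_4$ does not increase the interval length, and it produces a module with $M$ as a summand. The same bound follows. ∎
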